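\documentclass[aps,prl,onecolumn,10pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\large\bf A Single Cumulant Decides the Log-Normality of Selected Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selection of strength $t$ reweights the law of a positive variable $W$ by $w^t$. Its universal attractors are known: the standardized logarithm of the selected value can approach a Gaussian or a gamma law. We show that the Gaussian limit occurs if and only if one standardized cumulant, of any fixed order $p\geq3$, tends to zero. We assume only that the positive moments of $W$ are all finite, or diverge as the critical order is approached. If the chosen cumulant stays below $\epsilon$ in absolute value from time $t$ on, the Kolmogorov distance to the Gaussian is at most $C_p/\sqrt{\ln(1/\epsilon)}$. This order is optimal for every $p$, and we find the exact asymptotic constant when the third or fourth cumulant decays as a power of $t$. When all moments are finite, one cumulant of order at most six also detects the gamma attractors. For every sufficiently large even order this fails: the cumulant can be constant while the distribution oscillates forever.
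\end{abstract}

\maketitle

\paragraph{\textbf{Introduction}.} Price asked for a theory that treats selection as a mathematical operation, whatever its cause \cite{Price}. In response, Smerlak and Youssef \cite{SY} studied the \textit{selected value} $S_tW$ of a positive random variable $W$, defined by
\begin{equation}\label{sel}
\Prob(S_tW\in dw)=\frac{w^t\,\Prob(W\in dw)}{\langle W^t\rangle}.
\end{equation}
Let $X_t$ be $\ln S_tW$ standardized to mean $0$ and variance $1$. Their main claim is that $X_t$ tends to a Gaussian when $W$ has a tail of Weibull or log-Weibull type, and to a flipped gamma law when $W$ has a power-law tail at a finite end-point. The derivation estimates the cumulant-generating function from the tail, differentiates that estimate, and takes the limit of every cumulant of $X_t$.

The differentiation requires more regularity than the tail provides. Following Stieltjes \cite{Stieltjes}, give $\ln W$ a density proportional to $e^{-x^2/2}(1+\frac12\cos2\pi x)$. Then $-\ln\Prob(W>w)\sim\frac12(\ln w)^2$, a heavy tail in the sense of \cite{SY}. Yet $X_t$ has the same non-Gaussian law at all integer times. What, then, must one know about a selected population to conclude that it has a universal shape? And how accurate is the conclusion?

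The closest rigorous work is that of Balkema, Kl\"uppelberg and Resnick on exponential families \cite{BKR99,BKR03}. They proved that Gaussian and gamma laws are the only non-degenerate limits, and they determined the domains of attraction. Their Gaussian criterion is a regularity condition, called self-neglect, on the inverse standard deviation of $\ln S_tW$. Their results imply that the limit is Gaussian exactly when the skewness tends to zero, and the case of the fourth cumulant reduces to this one through Eq.~\eqref{hier} below. The criteria we know that are based on higher cumulants use infinitely many of them. Maci\'a's criterion for power series distributions uses all orders $p\ge3$ \cite{Macia}, and Janson's general theorem uses all large orders \cite{Janson}. Janson's proof rests on Marcinkiewicz's theorem that a polynomial cumulant-generating function has degree at most two \cite{Marc}. The quantitative forms of that theorem in \cite{MS,EF,DGTT} assume a zero-free region in the complex plane, together with a growth condition.

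Here we show that one cumulant of arbitrary order suffices for the Gaussian attractor, and we prove a non-asymptotic error bound (Theorem~\ref{one}). No density, tail asymptotics, zero-free region or bound on the other cumulants is assumed. For variables with all moments finite, we then extend the criterion to the gamma attractors for orders up to six (Theorem~\ref{two}). We show that the error bound has the optimal order (Theorem~\ref{three}), and that the gamma criterion breaks down at large even orders (Theorem~\ref{four}).

\paragraph{\textbf{Assumptions and definitions}.} Let $W>0$ be non-constant, and put
\[
\psi(t)=\ln\langle W^t\rangle,\qquad t_+=\sup\{t:\psi(t)<\infty\}.
\]
Throughout the paper we assume that one of two cases holds:
\begin{itemize}
\item \textit{No blow-up}: $t_+=\infty$. This is the setting of \cite{SY}.
\item \textit{Blow-up}: $0<t_+<\infty$ and $\psi(t)\to\infty$ as $t\uparrow t_+$.
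\end{itemize}
Limits in $t$ are taken as $t\uparrow t_+$. For $0<t<t_+$ the variable $\ln S_tW$ has mean $\mu_t=\psi'(t)$ and variance $\sigma_t^2=\psi''(t)>0$. The cumulants of $X_t=(\ln S_tW-\mu_t)/\sigma_t$ are
\[
K^{(p)}_t=\psi^{(p)}(t)/\psi''(t)^{p/2},\qquad p\ge2.
\]
We write $\Delta_t=\sup_x|\Prob(X_t\le x)-\Phi(x)|$, where $\Phi$ is the standard Gaussian distribution function.

For $0<\gamma<\infty$ let $Z_\gamma=(\gamma-\xi_\gamma)/\sqrt\gamma$, where $\xi_\gamma$ is a gamma variable with shape $\gamma$ and unit scale. Let $Z_\infty$ be standard Gaussian. These are the standardized logarithms of the universal family $\Pi(\mu,\sigma;\gamma)$ of \cite{SY}.

We use two classical inequalities. The first is the two-constants theorem \cite{Ransford} for a slit disc. There is an absolute constant $\omega\in(0,1)$ with the following property. If $f$ is analytic on $|z|\le2$ and bounded there by $A_2$, and if $|f|\le A_1\le A_2$ on $[0,1]$, then
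\begin{equation}\label{twoconst}
|f(z)|\le A_1^{\omega}A_2^{1-\omega}\qquad(|z|\le1).
\end{equation}
The second is Esseen's smoothing inequality, with the leading constant given by Beurling's majorant of a half-line \cite{Vaaler}. For every random variable $X$ and every $\Omega>0$,
\begin{equation}\label{esseen}
\sup_x|\Prob(X\le x)-\Phi(x)|\le\frac{\sqrt{\pi/2}}{\Omega}+C_0\int_{-\Omega}^{\Omega}\big|\langle e^{iyX}\rangle-e^{-y^2/2}\big|\,\frac{dy}{|y|},
\end{equation}
where $C_0$ is an absolute constant.

\paragraph{\textbf{The cumulant hierarchy}.} In the present variables Fisher's fundamental theorem \cite{Fisher} reads $d\mu_t/dt=\sigma_t^2$. It begins an infinite hierarchy, which continues with
\begin{equation}\label{hier}
\frac{d}{dt}\frac1{\sigma_t}=-\frac{K_t^{(3)}}2,\qquad
\frac{dK^{(3)}_t}{dt}=\sigma_t\Big(K^{(4)}_t-\frac32\big(K_t^{(3)}\big)^2\Big).
\end{equation}
A single level can be isolated by means of the cumulant-generating function of $X_t$, namely $\phi_t(s)=\psi(t+s/\sigma_t)-\psi(t)-s\mu_t/\sigma_t$. It satisfies
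\begin{equation}\label{ode}
\phi_t^{(p)}(s)=K^{(p)}_{t+s/\sigma_t}\,\phi_t''(s)^{p/2}.
\end{equation}
Our sufficient conditions come from this identity. Their necessity comes from the next lemma. It is a special case of the convergence of moment-generating functions in \cite{BKR99,BKR03}, and we include a proof for completeness.

\begin{lemma}
If $X_t$ converges in law to an atomless variable $Z$, then every cumulant of $X_t$ converges to the corresponding cumulant of $Z$.
\end{lemma}

\begin{proof}
The law of $S_tW$ concentrates at the upper end of the support of $W$. That end is not an atom, since $Z$ is atomless. Hence, for fixed $t'\in(0,t_+)$, the relative entropy of $S_tW$ with respect to $S_{t'}W$ tends to infinity. This entropy equals $\phi_t((t'-t)\sigma_t)$. Also, $\phi_t$ tends to infinity at the right end of its domain. So for $t$ near $t_+$ the equation $\phi_t(s)=\ln2$ has roots $s_-<0<s_+$, and the times $t+s_\pm/\sigma_t$ tend to $t_+$.

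Suppose that one of these roots $s$ tends to $0$ along a sequence of times, and put $u=t+s/\sigma_t$. The variable $(\ln S_uW-\mu_t)/\sigma_t$ has law $\frac12e^{sx}\Prob(X_t\in dx)$, which converges vaguely to a measure of mass $\frac12$. But this variable has the form $aX_u+b$, where $X_u\to Z$. Along a subsequence, either $(a,b)$ is bounded and the vague limit has mass $1$, or $|a|+|b|\to\infty$ and it has mass $0$. This is a contradiction. Thus $s_\pm$ stay away from $0$, so $\langle e^{s_0|X_t|}\rangle\le4$ for some $s_0>0$ and all $t$ near $t_+$. All moments therefore converge.
\end{proof}

\paragraph{\textbf{Limiting distributions}.} We treat the two kinds of attractor in turn.

\paragraph{The Gaussian attractor.} Our main result is the following.

\begin{theorem}\label{one}
For each integer $p\ge3$ there is a constant $C_p$, depending only on $p$, with this property. If $0<t<t_+$, $0<\epsilon<1$, and $|K_s^{(p)}|\le\epsilon$ for all $s\in[t,t_+)$, then
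\begin{equation}\label{main}
\Delta_t\le\frac{C_p}{\sqrt{\ln(1/\epsilon)}}.
\end{equation}
Consequently the following are equivalent: (i) $X_t\to Z_\infty$ in law; (ii) $K_t^{(p)}\to0$ for one $p\ge3$; (iii) $K_t^{(p)}\to0$ for all $p\ge3$.
\end{theorem}

The hypothesis makes $\phi_t$ nearly a polynomial on a real interval. As in Marcinkiewicz's proof, we want to eliminate the higher terms with the ridge inequality $|\langle e^{zX}\rangle|\le\langle e^{X\re z}\rangle$. The difficulty is that we have information only to the right of the origin, where even $e^{z^3}$ obeys the ridge inequality. Steps 2 and 3 below use positivity to reach a full disc.

\begin{proof}
The equivalences follow from \eqref{main} and the Lemma. To prove \eqref{main}, put $L=\ln(1/\epsilon)$. Since $\Delta_t\le1$, we may assume that $L$ exceeds any given constant depending on $p$. Set
\[
B=5/\omega,\qquad\rho=2e^{B+1}.
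\]
Let $m$ be the largest even integer not exceeding $L/(B+4)$, and let $\Lambda=m/(\rho+1)^p$. Define $r>0$ and a polynomial $P$ by
\begin{equation}\label{defr}
\sum_{j=2}^{p-1}\frac{|K^{(j)}_t|\,r^j}{j!}=\Lambda,\qquad P(z)=\sum_{j=2}^{p-1}\frac{K_t^{(j)}r^j}{j!}z^j.
\end{equation}
This is possible because $K_t^{(2)}=1$. We have $|P|\le m$ on $|z|\le\rho+1$, and so $|P''|\le m$ on $[0,2]$ by Cauchy's estimate. Put $Y=rX_t$, $M(z)=\langle e^{zY}\rangle$, and $\phi(s)=\ln M(s)$ for real $s\geq0$.

\textit{Step 1: approximation on a real interval.} By \eqref{ode}, $|\phi^{(p)}|\le\epsilon(\phi'')^{p/2}$ wherever $\phi$ is finite. Moreover $P$ is the Taylor polynomial of $\phi$ of degree $p-1$. Let $\eta=\epsilon(2m)^{p/2}$. If $s\le2$ and $\phi''\le2m$ on $[0,s]$, Taylor's formula gives
\[
|\phi-P|\le2\eta,\qquad|\phi''-P''|\le2\eta\qquad\text{on }[0,s].
\]
Then $\phi''\le m+2\eta<2m$ on $[0,s]$. By continuity these bounds hold on the whole part of $[0,2]$ where $\phi$ is finite. In particular $\phi$ is bounded there. By our standing assumption, $\phi$ is therefore finite slightly beyond $s=2$. Since $\epsilon\le e^{-(B+4)m}$, for large $m$ we obtain
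\begin{equation}\label{real}
|M-e^P|\le4\eta e^m\le e^{-(B+2)m}\qquad\text{on }[0,2].
\end{equation}

\textit{Step 2: the left tail.} The quantity
\[
\big\langle(e^{Y/m}-1)^m\big\rangle=\sum_{j=0}^m\binom mj(-1)^{m-j}M(j/m)
\]
is an $m$-th finite difference of $M$. By \eqref{real}, replacing $M$ by $e^P$ changes it by at most $2^me^{-(B+2)m}$. The finite difference of $e^P$ equals $m^{-m}(e^P)^{(m)}(s)$ for some $s\in[0,1]$. Cauchy's estimate on a circle of radius $\rho$ bounds its absolute value by $m^{-m}m!\,\rho^{-m}e^m\le(e/\rho)^m$.

Since $m$ is even, $(e^{Y/m}-1)^m$ is non-negative. It is at least $2^{-m}$ when $Y<-m$. Hence
\begin{equation}\label{tail}
\Prob(Y<-m)\le(2e/\rho)^m+4^me^{-(B+2)m}\le2e^{-Bm}.
\end{equation}

\textit{Step 3: approximation on a disc.} The function $\tilde M(z)=\langle e^{zY}\mathbf 1_{Y\ge-m}\rangle$ is analytic on $|z|\le2$. Put $f=\tilde M-e^P$. By \eqref{real} and \eqref{tail}, $|f|\le3e^{-Bm}$ on $[0,1]$. On the disc $|z|\le2$ we have $|\tilde M(z)|\le e^{2m}$ if $\re z\le0$, and $|\tilde M(z)|\le M(\re z)\le e^m+1$ otherwise. So $|f|\le3e^{2m}$ there. Now \eqref{twoconst} gives
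\begin{equation}\label{disc}
|f(z)|\le3e^{-3m},\qquad\tilde M(z)=e^{P(z)}\big(1+O(e^{-2m})\big)\qquad(|z|\le1).
\end{equation}

\textit{Step 4: the size of the quadratic term.} Write $Q=P/\Lambda=\sum_{j=2}^{p-1}a_jz^j$. The coefficients are real, $\sum|a_j|=1$, and $a_2=r^2/(2\Lambda)$. From $|\tilde M(z)|\le\tilde M(\re z)$ and \eqref{disc},
\[
\re Q(z)\le Q(\re z)+O(e^{-2m})\qquad(|z|\le1).
\]
We claim that $a_2\ge c$ for all large $L$, where $c\in(0,1]$ and the threshold on $L$ depend only on $p$.

If not, a sequence of such polynomials with $L\to\infty$ converges to a non-zero polynomial with no terms of degree below $3$. The limit satisfies the last inequality without error term. Let $az^n$ be its lowest term, so that $a\ne0$ and $n\ge3$. Approaching $0$ along the ray of angle $\alpha$ gives $a\cos n\alpha\le a\cos^n\alpha$. The choice $\alpha=2\pi/n$ forces $a\le0$, and the choice $\alpha=\pi/n$ forces $a\ge0$. This contradiction proves the claim. Thus $r^2\ge2c\Lambda$, which is at least a constant multiple of $L$.

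\textit{Step 5: smoothing.} Let $\tilde X$ be $X_t$ conditioned on $Y\ge-m$. Its characteristic function is $\tilde M(iy/r)/\tilde M(0)$. The function
\[
\frac{\tilde M}{\tilde M(0)}-e^P=\frac{f-f(0)e^P}{\tilde M(0)}
\]
vanishes at $0$ and is $O(e^{-2m})$ on the unit disc. By the Schwarz lemma it is $O(e^{-2m}|z|)$ there. For $|y|\le cr/2$, \eqref{defr} and Step 4 give
\[
\big|P(iy/r)+y^2/2\big|\le\Lambda|y/r|^3\le\frac{|y|^3}{2cr}\le\frac{y^2}4.
\]
Therefore, in this range,
\[
\big|\langle e^{iy\tilde X}\rangle-e^{-y^2/2}\big|\le\frac{|y|^3}{2cr}e^{-y^2/4}+O(e^{-2m}|y|/r).
\]
Apply \eqref{esseen} with $\Omega=cr/2$, and remove the conditioning by \eqref{tail}. This yields $\Delta_t=O(1/r+e^{-2m})=O(L^{-1/2})$, with constants depending only on $p$.
\end{proof}

Taking $\ln W$ integer-valued gives the Khinchin families of \cite{Macia}. For a power series that is entire, or that diverges at its radius of convergence, any one of the infinitely many conditions in \cite[Theorem 3]{Macia} thus implies all the others.

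\paragraph{The gamma attractors.} When $K_t^{(p)}$ has a non-zero limit, \eqref{ode} becomes an Emden--Fowler equation for the variance. We use a theorem of Kozlov \cite{Kozlov}: if $n\le4$ and $k>1$, every non-zero solution of $x^{(n)}=(-1)^n|x|^k$ defined near $+\infty$ has the form $C(s-s_0)^{-n/(k-1)}$.

\begin{theorem}\label{two}
Let $t_+=\infty$ and $p\in\{3,4,5,6\}$. Then $X_t\to Z_\gamma$ in law for some $\gamma\in(0,\infty]$ if and only if $K_t^{(p)}$ has a finite limit. That limit is $(-1)^p(p-1)!\,\gamma^{1-p/2}$.
\end{theorem}

\begin{proof}
The Lemma gives necessity and the value of the limit. Theorem~\ref{one} covers the limit $0$. Suppose then that $K_t^{(p)}\to c\ne0$. With $v=\psi''$ and $n=p-2$ we have $v^{(n)}=K_t^{(p)}v^{p/2}$. Since $v^{(n)}$ eventually has a fixed sign, the functions $v,\dots,v^{(n-1)}$ are eventually strictly monotone.

We first show that $v\to0$. Otherwise $|v^{(n)}|$ is eventually bounded away from $0$. As $v>0$, this forces $c>0$ and $v^{(j)}\to\infty$ for $0\le j<n$. Choose $t_1$ beyond which these derivatives are positive and $K_t^{(p)}\ge c/2$. For a suitable $A>0$ and any $t_*$, the function $z(t)=A(t_*-t)^{-2}$ solves $z^{(n)}=\frac c2z^{p/2}$. If $t_*$ is large, then $z^{(j)}(t_1)<v^{(j)}(t_1)$ for all $j<n$. These inequalities persist on $[t_1,t_*)$, because $z\le v$ implies $z^{(n)}\le v^{(n)}$. So $v$ blows up in finite time, contradicting $t_+=\infty$.

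Since $v\to0$, its eventually monotone derivatives also tend to $0$. They must then alternate in sign: eventually $(-1)^jv^{(j)}>0$ for $0\le j\le n$. In particular $(-1)^nc>0$.

Put $v_t(s)=a^2v(t+as)$, with $a=a(t)>0$ chosen so that $\sum_{j<n}|v_t^{(j)}(0)|=1$. For large $t$ and $j<n$, the functions $|v_t^{(j)}|$ decrease on $[0,\infty)$, so they are at most $1$. Also $v_t^{(n)}(s)=K^{(p)}_{t+as}v_t(s)^{p/2}$. By the Arzel\`a--Ascoli theorem, every sequence $t\to\infty$ has a subsequence along which $v_t$ converges in $C^n$ on compact subsets of $[0,\infty)$. The limit $V\ge0$ is a non-zero solution of $V^{(n)}=cV^{p/2}$.

Kozlov's theorem applies to a constant multiple of $V$. It gives $V(s)=\gamma(s-s_0)^{-2}$ with $s_0<0$, where $\gamma$ is fixed by $c=(-1)^p(p-1)!\,\gamma^{1-p/2}$. Hence
\[
K_t^{(3)}=v_t'(0)/v_t(0)^{3/2}\to-2/\sqrt\gamma,
\]
whatever the subsequence. By \eqref{hier}, $t\sigma_t\to\sqrt\gamma$, and $\phi_t''(s)\to(1+s/\sqrt\gamma)^{-2}$ locally uniformly on $s>-\sqrt\gamma$. Integrating twice shows that $\phi_t$ converges near $0$ to the cumulant-generating function of $Z_\gamma$. So $X_t\to Z_\gamma$ in law.
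\end{proof}

\paragraph{\textbf{Convergence rates}.} In \cite{SY} the cumulants decay as powers of $t$, and a power-law rate of convergence is inferred. From such a decay Theorem~\ref{one} gives only $\Delta_t=O(1/\sqrt{\ln t})$. Without further regularity this is the true worst-case rate, even if every cumulant is controlled.

\begin{theorem}\label{three}
Let $q>0$.

(a) If $t_+=\infty$ and $K_t^{(p)}=O(t^{-q})$ for $p=3$ or for $p=4$, then
\begin{equation}\label{sharp}
\limsup_{t\to\infty}\,\Delta_t\sqrt{\ln t}\le\frac12\sqrt{\frac\pi q}.
\end{equation}

(b) There is a variable $W$ with a continuous density and $-\ln\Prob(W>w)\sim\frac12(\ln w)^2$, such that $K_t^{(p)}=O(t^{-q})$ for every $p\ge3$ and equality holds in \eqref{sharp}.
\end{theorem}

By (b), the order in \eqref{main} cannot be improved for any $p$, and $C_p\ge\sqrt\pi/2$. By Pinsker's inequality, the relative entropy to the fitted log-normal law is at least $2\Delta_t^2$. So the estimate $O((K_t^{(3)})^2)$ given for it in \cite{SY} also needs extra hypotheses.

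\begin{proof}[Proof of (a)]
Let $a=\min(q,1)/2$. We first show that, for some $c>0$ and all $t\ge1$,
\begin{equation}\label{skew}
K_t^{(3)}=O(t^{-a}),\qquad\sigma_t\ge ct^{a-1}.
\end{equation}
For $p=3$ the first bound is assumed and the second follows from \eqref{hier}.

For $p=4$, write $|K_t^{(4)}|\le Ct^{-2a}$. If $K^{(3)}_t<-\sqrt C\,t^{-a}$ at some time, then by \eqref{hier} the skewness decreases from then on. This is impossible, since it tends to $0$ by Theorem~\ref{one}. The resulting lower bound on $K_t^{(3)}$ gives $\sigma_t\ge ct^{a-1}$. Now take $A$ large. At any time when $K_t^{(3)}=At^{-a}$, \eqref{hier} gives
\[
dK_t^{(3)}/dt\le-cA^2t^{-a-1}<-aAt^{-a-1}.
\]
So $K_t^{(3)}$, which starts below $At^{-a}$ at $t=1$, stays below it. This proves \eqref{skew}.

Put $L=q\ln t$, $\Omega=\sqrt{2L}$ and $M(z)=\langle e^{zX_t}\rangle$. Let $P$ be the Taylor polynomial of $\phi_t$ of degree $p-1$. For large $t$ and real $|s|\le2L$, \eqref{skew} gives $t+s/\sigma_t\ge t/2$. The derivative of $(\phi_t'')^{-1/2}$ is then $O(t^{-a})$, so $\phi_t''(s)\le2$. By \eqref{ode},
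\[
\phi_t(s)=P(s)+O(L^4e^{-L})\qquad(|s|\le2L).
\]
Consider the rectangle $|\re z|\le2L$, $0\le\im z\le\Omega$. There $P(z)=z^2/2+O(L^3t^{-a})$, and so $|M(z)|\le M(\re z)$ gives $|M(z)e^{-P(z)}-1|\le3e^{(\im z)^2/2}$. The analytic function
\[
\big(M(z)e^{-P(z)}-1\big)\exp\big(L+i\Omega z-z^2/L\big)
\]
is therefore $O(L^4)$ on the bottom side and $O(1)$ on the other three sides. The maximum principle at $z=iy$, together with complex conjugation, yields
\[
\big|M(iy)-e^{-y^2/2}\big|=O\big(L^4e^{-(\Omega-|y|)^2/2}+L^3t^{-a}\big)\qquad(|y|\le\Omega).
\]

Fix $\delta\in(0,1)$. For $|y|\le(1-\delta)\Omega$ and large $t$, the left side is at most $t^{-2a'}$ for some $a'>0$. It is also at most $y^2$, because both laws are standardized. Hence it is at most $|y|t^{-a'}$. Now \eqref{esseen} with cutoff $(1-\delta)\Omega$ gives
\[
\Delta_t\le\frac{\sqrt{\pi/2}}{(1-\delta)\sqrt{2q\ln t}}+O(\Omega t^{-a'}).
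\]
Let $t\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
We insert increasingly fine combs into the standard Gaussian density $k$. Let $F_j(x)=\sum_{|l|<j}(1-|l|/j)e^{ilx}$ be the Fej\'er kernel, so that $0\le F_j\le j$. For times $t_j\ge j$ to be chosen, define
\[
\Omega_j^2=2q\Big(1+\frac2j\Big)\ln t_j,\qquad w_j(x)=\Big(1-\frac1j\Big)e^{-(x-t_j)^2/(2j)},
\]
\[
n_j(x)=w_j(x)\big[F_j(\Omega_j(x-t_j))-1\big],\qquad n=1+\sum_{j\ge2}n_j.
\]
The function $E_j(t)=\int k(x-t)n_j(x)\,dx$ is a Gaussian integral. It is a linear combination, with coefficients independent of $t_j$, of the functions
\[
\exp\Big(-\frac{(t-t_j)^2}{2(j+1)}+\frac{ijl\Omega_j(t-t_j)}{j+1}-\frac{jl^2\Omega_j^2}{2(j+1)}\Big),\qquad0<|l|<j.
\]
The last term in the exponent contributes a factor at most $t_j^{-q(j+2)/(j+1)}$. So for fixed $j$ and $d$, the quantity $\sup_{t\ge1}t^q|E_j^{(d)}(t)|$ is finite and tends to $0$ as $t_j\to\infty$. We can therefore choose $t_2,t_3,\dots$ successively so large that
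\[
\sup_x\sum_{i=2}^jw_i(x)<1,\qquad\sup_{x\le j}jw_j(x)\le2^{-j},\qquad\max_{0\le d\le j}\,\sup_{t\ge1}t^q|E_j^{(d)}(t)|\le2^{-j}.
\]
The first two conditions show that $n$ is continuous, that $\sum_j|n_j(x)|\le1+|x|$, and that
\begin{equation}\label{comb}
n(x)\ge w_j(x)F_j(\Omega_j(x-t_j))\ge0\qquad\text{for every }j.
\end{equation}

Let $\ln W$ have density proportional to $kn$. Then $\ln S_tW$ has density $k(x-t)n(x)/R(t)$, where $R=1+\sum_jE_j$, and $\psi(t)=t^2/2+\ln R(t)-\ln R(0)$. By the third condition, $R-1$ and each of its derivatives are $O(t^{-q})$. Hence $\mu_t=t+o(1)$, $\sigma_t\to1$, and $K_t^{(p)}=O(t^{-q})$ for every $p\ge3$. By Chebyshev's inequality, $\int_{t-3}^{t+3}n$ is bounded away from $0$ for large $t$. With $n(x)\le2+|x|$, this gives the stated tail.

At time $t_j$, \eqref{comb} shows that the interval $|x-t_j|\le j^{-1/2}/\Omega_j$ has probability at least
\[
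(1-o(1))\frac{k(0)}{\Omega_j}\int_{|u|\le j^{-1/2}}F_j(u)\,du=(1-o(1))\frac{\sqrt{2\pi}}{\Omega_j}.
\]
The Gaussian with the same mean and variance gives this interval probability $o(1/\Omega_j)$. Thus $2\Delta_{t_j}\ge(1-o(1))\sqrt{2\pi}/\Omega_j$, which is the reverse inequality in \eqref{sharp}.
\end{proof}

\paragraph{\textbf{Persistent oscillations}.} Theorem~\ref{one} holds at every order, but Theorem~\ref{two} does not.

\begin{theorem}\label{four}
For every sufficiently large even $p$ there is a variable $W\le1$ such that $K_t^{(p)}$ is a positive constant, while the law of $X_t$ is a non-constant periodic function of $\ln(1+t)$.
\end{theorem}

Log-periodic solutions of high-order Emden--Fowler equations were found, for suitable exponents, by Kozlov \cite{Kozlov} and Astashova \cite{Astashova}. Here the exponent is prescribed, and the solution must come from a probability law. We meet the second requirement by constructing a positive L\'evy density.

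\begin{proof}
Limits in this proof are taken as $p\to\infty$ through even values.

\textit{Step 1: reduction to Fourier coefficients.} Let $y>0$, and let $(b_j)_{j\in\mathbb Z}$ satisfy
\begin{equation}\label{box}
b_0=1,\qquad b_{-j}=\overline{b_j},\qquad|b_j|\le4^{-j}j^{-3}\quad(j\ge1).
\end{equation}
Then $\ell(x)=\sum_jb_jx^{ijy}$ lies in $[\frac13,\frac53]$. So there is a variable $W\le1$, with $-\ln W$ infinitely divisible, such that
\[
\psi(t)=\int_0^\infty(e^{-tx}-1)\,e^{-x}\ell(x)\,\frac{dx}x.
\]
Put $G_n(x)=\Gamma(n+ix)/\Gamma(n)$ and $\theta=-y\ln(1+t)$. For $n\ge2$,
\begin{equation}\label{un}
\psi^{(n)}(t)=\frac{(-1)^n(n-1)!}{(1+t)^n}\,u_n(\theta),\qquad u_n(\theta)=\sum_jb_jG_n(jy)e^{ij\theta}>0.
\end{equation}
Let $m_j$ be the $j$-th Fourier coefficient of $u_2^{p/2}$ divided by the zeroth, and let $c_j=m_j/G_p(jy)$. It suffices to solve
\begin{equation}\label{fixed}
b_j=c_j\quad(j\ge1),\qquad b_1\ne0.
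\end{equation}
Indeed, $u_p$ is then proportional to $u_2^{p/2}$, so $K_t^{(p)}$ is a positive constant. By \eqref{un}, all cumulants of $X_t$ are periodic in $\ln(1+t)$, and they determine its law. If that law were constant, $1/\sigma_t$ would be affine in $t$ by \eqref{hier}. This is impossible, since $(1+t)^2\sigma_t^2=u_2(\theta)$ is periodic and non-constant.

\textit{Step 2: estimates for the gamma function.} We have
\[
|G_2(x)|^2=\frac{\pi x(1+x^2)}{\sinh\pi x},\qquad G_p(x)=G_2(x)\prod_{l=2}^{p-1}\Big(1+\frac{ix}l\Big),\qquad|G_p(x)|^{2}=\prod_{l\ge p}\Big(1+\frac{x^2}{l^2}\Big)^{-1}.
\]
For $x>0$ and $j\ge1$ these identities give, respectively,
\begin{align}
|G_2(jx)|&\le j^{3/2}e^{-\pi(j-1)x/2}|G_2(x)|,\qquad|G_2(x)|\ge e^{-\pi x/2},\label{g1}\\
|G_p(x)|&\ge e^{-\pi x/2}(1+x^2/p^2)^{p/2-1},\label{g2}\\
1\ge|G_p(x)|&\ge e^{-x^2/(2(p-1))}.\label{g3}
\end{align}

\textit{Step 3: the first harmonic.} The modified Bessel functions satisfy $I_j(x)<(x/2)^jI_0(x)$ for $x>0$ and $j\ge1$. The ratio $I_1/I_0$ is increasing, with slope $\frac12$ at $0$. Fix $\kappa\in(2,3)$ so close to $2$ that $h(\beta)=I_1(\kappa\beta)/I_0(\kappa\beta)$ satisfies $h(1/100)<1/100$. Since $h'(0)>1$, there is an interval $J=[\beta_0,1/100]$, with $\beta_0>0$, that $h$ maps into its interior.

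Choose $y_*$ with $p|G_2(y_*)|=\kappa$. Then $y_*\sim(2/\pi)\ln p$. The function $\Theta(y)=\sum_{l=2}^{p-1}\arctan(y/l)$ has derivative asymptotic to $\ln p$ on $[y_*-1,y_*+1]$. So there is an interval $J'$, lying within $O(1/\ln p)$ of $y_*$, that $\Theta$ maps bijectively onto $[2\pi N-1,2\pi N+1]$ for some integer $N$. For $y\in J'$ write $G_2(y)=ge^{i\alpha}$ with $g>0$. Then
\begin{equation}\label{ysize}
pg\to\kappa,\qquad y\sim\frac2\pi\ln p,\qquad e^{\pi y/2}\asymp p\,y^{3/2}.
\end{equation}

Let $\mathcal K$ be the set of points $(y,b_1,b_2,\dots)$ with $y\in J'$, $b_1\in J$ and $|b_j|\le4^{-j}j^{-3}$ for $j\ge2$. It is compact and convex in $\mathbb R\times\ell^1$. All estimates below are uniform on $\mathcal K$.

By \eqref{g1}, $u_2=1+2b_1g\cos(\theta+\alpha)+o(1/p)$. Hence $u_2^{p/2}=e^{\kappa b_1\cos(\theta+\alpha)}+o(1)$, and
\[
m_j=e^{ij\alpha}I_j(\kappa b_1)/I_0(\kappa b_1)+o(1).
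\]
By \eqref{g3}, $|G_p(jy)|\to1$ for each fixed $j$. The argument of $G_p(y)$ is $\alpha+\Theta(y)$. Therefore
\begin{equation}\label{c1}
c_1=e^{-i\Theta(y)}h(b_1)+o(1).
\end{equation}

\textit{Step 4: the higher harmonics.} We show that, for large $p$,
\begin{equation}\label{high}
|c_j|\le4^{-j}j^{-3}\qquad\text{for all }j\ge2.
\end{equation}
Since $j^3\le3^j$, the bound $|c_j|\le12^{-j}$ is enough. For $2\le j\le100$ it holds by Step 3, which gives $|c_j|\le(3/200)^j+o(1)$.

For larger $j$, let $1\le\rho\le\rho_*=4e^{\pi y/2}$. By \eqref{box} and \eqref{g1}, the series for $u_2$ converges uniformly on the strip $|\im\theta|\le\ln\rho$. There
\[
|u_2|\le1+\tfrac12\zeta(3/2)\,g\rho\le1+4\rho/p.
\]
Because $p$ is even, $u_2^{p/2}$ is analytic inside the strip. Its mean on the real axis is at least $1$, by Jensen's inequality. Shifting the contour gives
\begin{equation}\label{mj}
|m_j|\le(1+4\rho/p)^{p/2}\rho^{-j}\le e^{2\rho}\rho^{-j}.
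\end{equation}
We distinguish three ranges, and write $C$ for constants independent of $p$ and $j$.
\begin{itemize}
\item If $100<j\le p/y$, take $\rho=j$ in \eqref{mj} and use \eqref{g3}. This gives
\[
12^j|c_j|\le\exp\Big(-j\Big[\ln j-\frac{jy^2}{2(p-1)}-2-\ln12\Big]\Big).
\]
The bracket is concave in $j$. It is positive at $j=100$ for large $p$, because $100>12e^2$. At $j=p/y$ it is asymptotic to $(1-1/\pi)\ln p$. So it is positive throughout.
\item If $p/y<j\le py^{-1/8}$, take $\rho=j$ and use \eqref{g2} and \eqref{ysize}. This gives
\[
12^j|c_j|\le(Cy^{5/2})^j\,2^{1-p/2}\le e^{o(p)}\,2^{-p/2}\to0.
\]
\item If $j>py^{-1/8}$, take $\rho=\rho_*$ and use \eqref{g2} and \eqref{ysize}. With $z=jy/p>y^{7/8}$, this gives
\[
4^jj^3|c_j|\le(Cy^{3/2})^{p/2}p^3z^{5-p}\le p^3y^{35/8}\big(\sqrt C\,y^{-1/8}\big)^p\to0.
\]
\end{itemize}
This proves \eqref{high}.

\textit{Step 5: a fixed point.} By \eqref{c1}, for large $p$ we have $|c_1|\in J$ and $\operatorname{Arg}c_1=2\pi N-\Theta(y)+o(1)$. So there is a unique $y'\in J'$ with $\Theta(y')=\Theta(y)+\operatorname{Arg}c_1$. By \eqref{high}, the map
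\[
(y,b_1,b_2,b_3,\dots)\mapsto(y',|c_1|,c_2,c_3,\dots)
\]
sends $\mathcal K$ into itself. It is continuous, because each coordinate is continuous and coordinatewise convergence in $\mathcal K$ implies convergence in norm. Schauder's theorem gives a fixed point. There $\operatorname{Arg}c_1=0$, so \eqref{fixed} holds.
\end{proof}

\paragraph{\textbf{Conclusion}.} The hierarchy that begins with Fisher's theorem does not close. Nevertheless, under our standing assumption, the decay of any one standardized cumulant of order at least three forces the decay of all of them and makes the selected value asymptotically log-normal. This resembles the fourth moment theorem of Nualart and Peccati \cite{NP}. There the rigidity comes from membership in a fixed Wiener chaos, and here it comes from following one cumulant along the flow \eqref{sel}.

A second analogy is with Tauberian remainder theory, where power-law information about a Laplace transform on the real axis typically yields only logarithmic information about the measure \cite{Korevaar}. Theorem~\ref{three} measures this loss exactly for the third and fourth cumulants. We have not determined the best constant for $p\ge5$. Nor have we decided whether Theorem~\ref{two} holds for odd $p\ge7$, or for the even $p\ge8$ not covered by Theorem~\ref{four}.

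\end{document}
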